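# Minimax-Optimal Certified Unlearning for Distilled Models by Sampling a Black-Box Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a certified student can be to the retrain-from-scratch student when its teacher can be queried but not retrained. The existing mechanism, CKDU, adds Gaussian noise of scale $\sigma$ to each of the $d_S$ student parameters, so its error is at least $\sigma\sqrt{d_S}$. Under the same assumptions and with the same certificate parameters, we obtain error at most $2\overline\Delta+8\sigma$, where $\overline\Delta$ is the sensitivity bound of CKDU. Our mechanism re-distills the student from a limited number of labels sampled from the teacher. Its certificate needs no assumption on the student, and it also supports pure unlearning. We then find the minimax error, up to universal constants, as a joint function of the teacher's stability, the student's dimension and step sizes, and $(\varepsilon,\delta)$. The lower bound covers every black-box mechanism and every certifying algorithm.

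## 1 Introduction

A request to delete training data concerns every model that learned from those data, including a student that learned from them through a teacher. Re-distilling on the retained samples does not settle the request, because the teacher's predictions on these samples still depend on the deleted ones. The correct reference retrains both models, which black-box access rules out.

Anonymous (2027) formulated this problem and proposed CKDU. They show that deleting samples changes the log-probabilities of an SGD-trained teacher by at most some $s$, with high probability. They convert this into a bound $\overline\Delta$ on the shift of the re-distilled student, and hide the shift with isotropic Gaussian noise (their Thms. 5.4 and 5.5). The noise has norm about $\sigma\sqrt{d_S}$, so the cost of the certificate grows with the size of the student.

We show that this growth is avoidable. A label drawn from the teacher has likelihood ratio at most $e^s$ between the original and retrained teachers. At a fixed budget $(\varepsilon,\delta)$ with $\delta>0$, one can therefore draw on the order of $1/s^2$ labels. That many labels estimate the teacher's contribution to a gradient with error of order $s$ in any dimension. If the labels are spread over the iterations according to each iteration's influence on the final model, one such budget suffices for the whole trajectory.

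Our results are the following.

- **A dimension-free error bound.** For smooth non-convex students, the error $\sigma\sqrt{d_S}$ is replaced by $2\overline\Delta+8\sigma$ (Cor. 5.4).
- **A certificate for arbitrary students.** The number of labels that may be drawn does not depend on any student constant, and $\delta=0$ is allowed (Thm. 5.3). This also gives a stationarity guarantee with no exponential dependence on training length (Cor. 5.2).
- **The minimax error.** Let $\lambda$ be the distillation weight, $B_J$ the Jacobian bound, and $G$ the trajectory factor that appears in $\overline\Delta$. The optimal error (Thm. 5.5) has order
$$\lambda B_JG\cdot\min\left\{1,\ s+\frac{s}{\varepsilon+\delta}\sqrt{\min\Big\{d_S,\ \log\Big(e+\frac\varepsilon\delta\Big),\ 1+\frac\varepsilon s\Big\}}\right\}.$$
In an explicit parameter range, the lower bound holds already for SGD-trained teachers (Thm. 5.6).

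## 2 Related Works

Certified unlearning (Guo et al., 2020; Sekhari et al., 2021; Koloskova et al., 2025) has mostly been studied for a single training stage. Recent work calibrates noise to the retained data (Heinzler et al., 2026) and gives nearly matching risk bounds for strongly convex losses (Regehr et al., 2026). In those settings, a learner with the retained data can compute the retrained model. For distillation, Quan et al. (2025) rely on retraining parts of the teacher. CKDU is the closest work and, to our knowledge, the only earlier certificate for a black-box teacher. We use its formulation, its teacher stability bound, and its one-step expansion estimate for the student.

Private prediction protects the answers of a model. Dwork & Feldman (2018) and Dagan & Feldman (2020) connect it to uniform stability. Papernot et al. (2017), Bassily et al. (2018) and Zhu et al. (2026) train students on privately released labels. Amin et al. (2024) use the fact that softmax sampling is an exponential mechanism. Thm. 5.3 applies these known ideas to unlearning. Ghazi et al. (2024) obtain dimension-independent private convex learning with public features. Their neighboring inputs differ in one record, whereas here all teacher predictions may change together. Our contribution is the label allocation that tracks a prescribed non-convex trajectory, and the matching upper and lower bounds.

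Our proofs also use packing and group privacy (Hardt & Talwar, 2010; Steinke & Ullman, 2016), iterative localization (Biswas et al., 2020), and majority-ball selection (Hsu & Sabato, 2016). Removing $\delta$ by mixing with a uniform distribution is a known device, developed systematically by Lin et al. (2025).

## 3 Problem formulation

Fix $N,m\ge1$ and put $n=N+m$. A *request* consists of a retained set $\mathcal D_r$ of $N$ labeled samples and a forget set $\mathcal D_u$ of at most $m$ samples, possibly empty. A *teacher procedure* maps a dataset to a random predictor with positive probabilities on $K$ classes. We write $p_1$ for its output on $\mathcal D_r\cup\mathcal D_u$ and $p_0$ for its output on $\mathcal D_r$.

The student is $g_w(x)=\operatorname{softmax}(z_w(x))$, with $w\in\mathbb R^{d_S}$ and logit Jacobian $J_w(x)$. For $\lambda\in(0,1]$, its objective is
$$\mathcal L(w;p)=\frac1N\sum_{(x,y)\in\mathcal D_r}\Big[-(1-\lambda)\log g_w(x)_y+\lambda D_{\rm KL}\big(p(x)\,\|\,g_w(x)\big)\Big]+\Omega(w).$$
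Here $\Omega$ is an optional differentiable regularizer, such as a ridge penalty, that depends on neither the teacher nor $\mathcal D_u$. Let $w(p)$ be the result of $T_S$ gradient steps on $\mathcal L(\cdot;p)$, with step sizes $\eta_t>0$ and a fixed start $w_0$. The retraining reference is $w_r^*=w(p_0)$.

A mechanism $\mathcal U(\mathcal D_r,\mathcal D_u,p_1)$ knows the student and may query $p_1$ without limit, so it can also recompute the deployed student. It does not know the teacher procedure. Write $X\approx_{\varepsilon,\delta}Y$ if $\mathbb P(X\in E)\le e^\varepsilon\mathbb P(Y\in E)+\delta$ for all measurable $E$, and likewise with $X$ and $Y$ exchanged.

**Definition 3.1** (Certification, following Anonymous, 2027)**.** A mechanism is $(\varepsilon,\delta)$-certified on a class of teacher procedures if each procedure in the class admits an algorithm $\overline{\mathcal A}$ such that $\mathcal U(\mathcal D_r,\mathcal D_u,p_1)\approx_{\varepsilon,\delta}\overline{\mathcal A}(\mathcal D_r,p_0)$ for every request. The probabilities include the randomness of the teachers.

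**Definition 3.2** (Stability)**.** For $s>0$, a pair $(p_1,p_0)$ is *$s$-close* if $|\log p_1(x)_k-\log p_0(x)_k|\le s$ for all retained inputs $x$ and classes $k$. A procedure is *$(s,\gamma)$-stable* if, for every request, its two outputs can be coupled to be $s$-close with probability at least $1-\gamma$.

A mechanism that ignores the teacher and the forget set is trivially certified, so certified mechanisms must be compared by their accuracy. For a fixed request and a fixed pair of teachers, define
$$\operatorname{err}=\big(\mathbb E\,\|\mathcal U(\mathcal D_r,\mathcal D_u,p_1)-w(p_0)\|^2\big)^{1/2}.$$
Vector norms are Euclidean, and matrix norms are operator norms. We bound this error for $s$-close pairs, which is the event on which CKDU bounds its sensitivity.

## 4 Methodology

We work under the regularity conditions of CKDU.

**Assumption 4.1** (Teacher side)**.** The teacher runs $T$ steps of SGD from a data-independent initialization, drawing one uniform sample per step. Its step sizes are $\alpha_1\ge\dots\ge\alpha_T>0$. For every input and label, its cross-entropy loss is $L$-Lipschitz and $\beta$-smooth in the parameters.

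Put $A=\sum_t\alpha_t$. Such a procedure is $(2L^2A,0)$-stable. It is also $(\varepsilon_{\rm stab},\gamma)$-stable, for the constant $\varepsilon_{\rm stab}$ of CKDU recalled in App. A. Our upper bounds use only stability, so they also cover other stable teachers.

**Assumption 4.2** (Student side)**.** The objective $\mathcal L(\cdot;p_0)$ is $\beta_S$-smooth, and $\|J_w(x)\|\le B_J$ for all $w$ and all retained $x$. In the *general case*, put $\chi_t=1+\eta_t\beta_S$. In the *strongly convex case*, we also require $\mu$-strong convexity with $0<\mu<\beta_S$ and $\eta_t\le1/\beta_S$, and put $\chi_t=1-\eta_t\mu$.

These constants are fixed before the teacher is queried. Define
$$\omega_t=\eta_t\prod_{k=t+1}^{T_S-1}\chi_k,\qquad G=\sum_{t=0}^{T_S-1}\omega_t,\qquad V=\sqrt2\,\lambda B_J,\qquad\tau=\tanh(s/2).$$
In this notation, the sensitivity bound of CKDU is $\overline\Delta=2\lambda B_JG\tau$.

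**Separating the teacher's contribution.** Let $\mathcal L_{\rm sup}$ be the average cross-entropy on the retained labels, plus $\Omega$. The chain rule gives
$$\nabla\mathcal L(w;p)=\nabla\mathcal L_{\rm sup}(w)-M(w;p),\qquad M(w;p)=\frac\lambda N\sum_{(x,y)\in\mathcal D_r}J_w(x)^\top\big(p(x)-e_y\big),\tag{1}$$
where $e_y$ is the one-hot vector of $y$. Only $M$ depends on the teacher.

**Sampling the teacher.** A *sampled label* is a triple $(x,y,\hat y)$, with $(x,y)$ uniform in $\mathcal D_r$ and $\hat y\sim p_1(x)$. The vector $\lambda J_w(x)^\top(e_{\hat y}-e_y)$ has mean $M(w;p_1)$ and norm at most $V$. Poisson batch sizes let us use this estimator even when there are fewer labels than steps.

> **Algorithm 1.** Sampled re-distillation with an integer label budget $R\ge0$.
>
> For $t=0,\dots,T_S-1$:
>
> 1. Set $r_t=R\omega_t/(2\sum_k\omega_k)$, and draw $n_t\sim\operatorname{Poisson}(r_t)$ independently.
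> 2. Draw $\bar n_t=\min\{n_t,\ R-\sum_{k<t}\bar n_k\}$ fresh sampled labels.
> 3. Set $Z_t=\frac{\lambda}{r_t}\sum J_{w_t}(x)^\top(e_{\hat y}-e_y)$, summing over these labels. If $R=0$, set $Z_t=0$.
> 4. Set $w_{t+1}=w_t-\eta_t\big(\nabla\mathcal L_{\rm sup}(w_t)-Z_t\big)$.
>
> Release $w_{T_S}$.

If the teacher returns probabilities, $N$ queries suffice to simulate all the labels. Each step then needs multinomial counts and one gradient pass over $\mathcal D_r$.

## 5 Theoretical Principles

We first bound the error obtained from $R$ labels, and then determine how many labels a certificate permits. The last two theorems address optimality.

**Theorem 5.1** (Student error from sampled labels)**.** *Under Assumption 4.2, for every $s$-close pair and $R\ge1$, Algorithm 1 satisfies*
$$\operatorname{err}\le VG\big(\tau+\sqrt{8/R}\big).$$
*For $R=0$, its output is deterministic and lies within $VG$ of $w_r^*$.*

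*Proof.* See App. B.1 and B.2. □

In the general case, $G$ can be exponential in $\sum_t\eta_t$. This factor disappears if the goal is a stationary point of the retraining objective.

**Corollary 5.2** (Stationarity)**.** *In the setting of Thm. 5.1, let $R\ge1$ and $\eta_t\le1/\beta_S$. Put $\Gamma=\sum_t\eta_t$ and $F_0=\mathcal L(w_0;p_0)-\inf_w\mathcal L(w;p_0)$. Run Algorithm 1 with $\eta_t$ in place of $\omega_t$, and release $\widetilde w=w_t$ with probability $\eta_t/\Gamma$. Then*
$$\mathbb E\|\nabla\mathcal L(\widetilde w;p_0)\|^2\le\frac{2F_0}{\Gamma}+\frac{2\beta_SV^2\Gamma}{R}+V^2\big(\tau+\sqrt{2/R}\big)^2.$$

*Proof.* See App. B.3. □

From now on, let $\varepsilon\ge0$, $0\le\delta<1$ and $\varepsilon+\delta>0$. With $\Phi$ the standard normal distribution function, define $\kappa=\kappa(\varepsilon,\delta)$ by
$$\Phi(\kappa/2-\varepsilon/\kappa)-e^\varepsilon\Phi(-\kappa/2-\varepsilon/\kappa)=\delta,\tag{2}$$
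and set $\kappa=0$ if $\delta=0$. This is the calibration of Balle & Wang (2018). For $\delta>0$, the smallest noise scale allowed by CKDU is $\sigma=\overline\Delta/\kappa$.

**Theorem 5.3** (Certified label budget)**.** *Let*
$$R^*=\max\Big\{\frac\varepsilon s,\ \frac{2\kappa^2}{\pi s^2}\Big\}.$$
*Any mechanism that uses only $\mathcal D_r$ and at most $R^*$ independent sampled labels is $(\varepsilon,\delta+\gamma)$-certified on the $(s,\gamma)$-stable procedures.*

*Proof.* See App. C.1. □

In particular, taking $s=2L^2A$ and $\delta=\gamma=0$ gives pure unlearning under Assumption 4.1.

**Corollary 5.4** (End-to-end guarantee)**.** *Run Algorithm 1 with whichever of $R=\lfloor R^*\rfloor$ and $R=0$ gives the smaller bound in Thm. 5.1. The release is $(\varepsilon,\delta+\gamma)$-certified on the $(s,\gamma)$-stable procedures. Under Assumption 4.2, every $s$-close pair satisfies*
$$\operatorname{err}\le VG\min\big\{1,\ \tau+4/\sqrt{R^*}\big\}.\tag{3}$$
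*For $\delta>0$, this implies*
$$\operatorname{err}\le2\overline\Delta+8\sigma,$$
*whereas CKDU has $\operatorname{err}\ge\sigma\sqrt{d_S}$ on every instance.*

*Proof.* See App. C.2. □

For the main theorem, put $\ell=\log(e+\varepsilon/\delta)$, with $\ell=\infty$ if $\delta=0$, and
$$d_\star=\min\{d_S,\ \ell,\ 1+\varepsilon/s\},\qquad\Psi=\min\Big\{1,\ s+\frac{s\sqrt{d_\star}}{\varepsilon+\delta}\Big\}.$$

**Theorem 5.5** (Minimax error)**.** *There are universal constants $c,C>0$ such that the following holds in both cases of Assumption 4.2, for all admissible student constants and step sizes.*

*(a) There is a mechanism that is $(\varepsilon,\delta+\gamma)$-certified on the $(s,\gamma)$-stable procedures for every $\gamma$, and has $\operatorname{err}\le C\lambda B_JG\Psi$ for every $s$-close pair satisfying Assumption 4.2.*

*(b) If $N\ge d_\star$, there are a three-class student and a request with the following property. Every mechanism that is $(\varepsilon,\delta)$-certified on the $(s,0)$-stable procedures has $\operatorname{err}\ge c\lambda B_JG\Psi$ for some $s$-close pair satisfying Assumption 4.2.*

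*Proof.* See App. D for (a), and App. E.1 and E.2 for (b). □

The two parts match when $\gamma=0$. They also match whenever $\gamma\le\delta$, because replacing $\delta$ by $\delta+\gamma$ then changes $\Psi$ by a factor of at most 3. Algorithm 1 itself attains (a) unless $d_S<\min\{\ell,1+\varepsilon/s\}$, in which case we use it as a subroutine. At $(\varepsilon,\delta)=(1,10^{-3})$, for example, it is optimal up to a constant for every $d_S\ge7$.

Part (b) allows arbitrary stable teachers and an arbitrary regularizer. The next result removes each of these freedoms under explicit conditions.

**Theorem 5.6** (Tightness for SGD teachers and standard objectives)**.** *The following strengthenings of Thm. 5.5(b) hold separately and together, with a smaller universal $c$.*

*(i) Suppose that $0<\gamma\le1/2$, $L^2/4\le\beta\le1/A$, and $\frac mnA\ge\alpha_1\max\{100,\log(1/\gamma)\}$. Then $s=\varepsilon_{\rm stab}$ lies between $\frac14L^2A\frac mn$ and $17L^2A\frac mn$. The lower bound holds for this $s$ even if certification is required only on procedures satisfying Assumption 4.1 with these constants. One such procedure produces the hard pair with positive probability.*

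*(ii) In the strongly convex case, one may take $\Omega(w)=\frac\mu2\|w\|^2$. In the general case, one may take $\Omega=0$ provided that $\lambda\beta_SG\Psi\le1$.*

*Proof.* See App. E.3 and E.4. □

## 6 Numerical comparison

Table 1 evaluates (3) at constants reported by Anonymous (2027), with $\varepsilon=1$ and $\delta=\gamma=10^{-3}$. For their small values of $s$, the bound is about $0.71\overline\Delta+7.09\sigma$. The entries are evaluations of proved bounds, and we trained no models.

**Table 1:** Distance to the retraining reference. The first three rows use their convex student at a forget ratio of 20%. The last uses seed 71 of their App. H, whose teacher constants are estimated.

| Setting | $d_S$ | $\overline\Delta$ | $\sigma$ | CKDU error, at least | Our error, at most |
|---|---|---|---|---|---|
| XOR | 512 | 1.204 | 3.100 | 70.1 | 22.9 |
| MNIST | 1,000 | 1.149 | 2.959 | 93.5 | 21.8 |
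| CIFAR-10 | 600 | 0.171 | 0.439 | 10.7 | 3.3 |
| ResNet-56 teacher | 10,000 | 0.517 | 1.33 | 133 | 9.8 |

## 7 Conclusion

Sampling a calibrated number of teacher labels certifies a distilled student and removes the factor $\sqrt{d_S}$ paid by parameter perturbation. With a localization step in low dimension, it attains the minimax distance to the retraining reference for both pure and approximate unlearning.

## Limitations Statement

As with CKDU, the guarantee covers one release and requires a valid stability bound for the teacher. The constants are not optimized, and CKDU may be more accurate for very small students. The low-dimensional mechanism of App. D.2 has large constants and uses nets of size exponential in $d_S$. The lower bounds use three classes, and tightness in terms of the SGD constants is proved only in the range of Thm. 5.6(i).

## References

- K. Amin et al. Private prediction for large-scale synthetic text generation. arXiv:2407.12108, 2024.
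- Anonymous. Certified unlearning for distilled teacher-student models with a black-box teacher. Under review at ICLR, 2027.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.
- R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning. NeurIPS, 2018.
- S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS, 2020.
- Y. Dagan and V. Feldman. PAC learning with stable and private predictions. COLT, 2020.
- J. Dong, A. Roth, and W. Su. Gaussian differential privacy. JRSS B, 2022. Numbering as in arXiv:1905.02383.
- C. Dwork and V. Feldman. Privacy-preserving prediction. COLT, 2018.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On convex optimization with semi-sensitive features. arXiv:2406.19040, 2024.
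- C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
- M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better. ICML, 2016.
- M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
- C. Heinzler, K. Malihi, and A. Sanyal. Less noise, same certificate: Retain sensitivity for unlearning. arXiv:2603.03172, 2026.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, and S. Koyejo. Certified unlearning for neural networks. ICML, 2025.
- Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
- Y. Liu, K. Sun, B. Jiang, and L. Kong. Identification, amplification and measurement: A bridge to Gaussian differential privacy. arXiv:2210.09269, 2022.
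- N. Papernot et al. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.
- Y. Quan, Z. Li, and G. Montana. Efficient verified unlearning for distillation. NeurIPS, 2025.
- M. Regehr, G. Kamath, and A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget. NeurIPS, 2021.
- T. Steinke and J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- X. Zhu, M. Sridhar, and S. Devadas. Private prediction via PAC privacy. arXiv:2601.14033, 2026.

# Appendix

## A Consequences of the assumptions

This section recalls facts from Anonymous (2027, Apps. B and C), whose teacher analysis builds on Hardt et al. (2016).

**Teacher stability.** Put $q=m/n$, $q_{t_0}=1-(1-q)^{t_0}$, and $a_t=2L^2\alpha_t\prod_{k=t+1}^T(1+\alpha_k\beta)$. For $0<\gamma<1$, define
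$$\varepsilon_{\rm stab}=\min_{\substack{0\le t_0\le T\\q_{t_0}<\gamma}}\min\left\{2L^2\sum_{t>t_0}\alpha_t,\ \inf_{\vartheta>0}\frac1\vartheta\Big[\log\frac{1-q_{t_0}}{\gamma-q_{t_0}}+\sum_{t>t_0}\log\big(1-q+qe^{\vartheta a_t}\big)\Big]\right\}.$$

Give the two SGD runs the same initialization and samples, except that the retrained run replaces each forget sample by an independent retained sample. The indicators of these replacements are dominated by independent Bernoulli$(q)$ variables $X_t$. The parameter distance satisfies $D_{t+1}\le(1+\alpha_t\beta)D_t+2\alpha_tLX_t$, and it grows by at most $2\alpha_tL$ in each step.

With probability $1-q_{t_0}$, the first $t_0$ variables $X_t$ vanish. In that event,
$$LD_{T+1}\le\min\Big\{2L^2\sum_{t>t_0}\alpha_t,\ \sum_{t>t_0}a_tX_t\Big\}.$$
A Chernoff bound at level $(\gamma-q_{t_0})/(1-q_{t_0})$ now gives
$$\mathbb P(LD_{T+1}\le\varepsilon_{\rm stab})\ge1-\gamma.\tag{4}$$
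Also, $LD_{T+1}\le2L^2A$ always. Every log-probability is $L$-Lipschitz, so both stability claims of Sec. 4 follow.

**Teacher mismatch.** For an $s$-close pair, $|p_1(x)_k-p_0(x)_k|\le\tau\,(p_1(x)_k+p_0(x)_k)$. The positive and negative parts of $p_1(x)-p_0(x)$ therefore each have mass at most $\tau$. Hence $\|p_1(x)-p_0(x)\|\le\sqrt2\,\tau$. Together with $\|p(x)-e_y\|\le\sqrt2$, this gives
$$\|M(w;p_1)-M(w;p_0)\|\le V\tau,\qquad\|M(w;p)\|\le V.\tag{5}$$

**Student expansion.** In both cases of Assumption 4.2, the map $w\mapsto w-\eta_t\nabla\mathcal L(w;p_0)$ is $\chi_t$-Lipschitz.

## B Analysis of sampled re-distillation

### B.1 Bias and variance of one step

Fix an $s$-close pair and $R\ge1$. Let $\mathbb E_t$ denote expectation given the history before step $t$, and put $\pi_t=\mathbb E_t[n_t-\bar n_t]/r_t\in[0,1]$. Then
$$\mathbb E_tZ_t=(1-\pi_t)M(w_t;p_1).$$

The total $\Sigma=\sum_tn_t$ is Poisson with mean $R/2$, and no batch is truncated if $\Sigma\le R$. The Poisson identity $\mathbb E[n_tf(\Sigma)]=r_t\mathbb Ef(\Sigma+1)$ and Chebyshev's inequality give
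$$\mathbb E\pi_t^2\le\mathbb E\pi_t\le\frac{\mathbb E[n_t\mathbf 1\{\Sigma>R\}]}{r_t}=\mathbb P(\Sigma\ge R)\le\frac2R.$$

Given the history, $\bar n_t$ is a 1-Lipschitz function of $n_t$ and is at most $n_t$. Its conditional mean and variance are thus both at most $r_t$. Let $Y=\lambda J_{w_t}(x)^\top(e_{\hat y}-e_y)$ be a single summand. The law of total variance gives
$$r_t^2\,\mathbb E_t\|Z_t-\mathbb E_tZ_t\|^2=\mathbb E_t[\bar n_t]\,\mathbb E_t\|Y-\mathbb E_tY\|^2+\operatorname{Var}_t(\bar n_t)\|\mathbb E_tY\|^2\le r_t\,\mathbb E_t\|Y\|^2\le r_tV^2.$$

Set $b_t=M(w_t;p_0)-\mathbb E_tZ_t$ and $\zeta_t=\mathbb E_tZ_t-Z_t$. By (1),
$$w_{t+1}=w_t-\eta_t\big(\nabla\mathcal L(w_t;p_0)+b_t+\zeta_t\big).$$
The vector $b_t$ is determined by the history, and (5) gives $\|b_t\|\le V(\tau+\pi_t)$. We have shown that
$$(\mathbb E\|b_t\|^2)^{1/2}\le\bar b:=V\big(\tau+\sqrt{2/R}\big),\qquad\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|^2\le V^2/r_t.\tag{6}$$

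### B.2 Proof of Theorem 5.1

Let $w_t^*$ be the gradient descent iterates for $p_0$, and let $E_t=(\mathbb E\|w_t-w_t^*\|^2)^{1/2}$. The cross term involving $\zeta_t$ vanishes by (6). The expansion bound and Minkowski's inequality then give
$$E_{t+1}^2\le(\chi_tE_t+\eta_t\bar b)^2+\eta_t^2V^2/r_t.$$

Define $U_0=Q_0=0$ and
$$U_{t+1}=\chi_tU_t+\eta_t\bar b,\qquad Q_{t+1}=\chi_t^2Q_t+\eta_t^2V^2/r_t.$$
For nonnegative $u,x,y$, we have $\sqrt{(u+x)^2+y^2}\le u+\sqrt{x^2+y^2}$. Induction therefore yields $E_t\le U_t+\sqrt{Q_t}$. Substituting $r_t=R\omega_t/(2G)$, we obtain
$$E_{T_S}\le G\bar b+V\Big(\sum_t\frac{\omega_t^2}{r_t}\Big)^{1/2}=G\bar b+VG\sqrt{2/R}=VG\big(\tau+\sqrt{8/R}\big).$$

If $R=0$, then $\zeta_t=0$ and $\|b_t\|\le V$. The same recursion gives $VG$. □

### B.3 Proof of Corollary 5.2

We use the standard descent argument (Ghadimi & Lan, 2013). Write $f=\mathcal L(\cdot;p_0)$ and $g=\nabla f(w_t)$. Smoothness, (6), and $\eta_t\beta_S\le1$ imply
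$$\begin{aligned}\mathbb E_tf(w_{t+1})&\le f(w_t)-\eta_t\langle g,g+b_t\rangle+\frac{\eta_t}2\|g+b_t\|^2+\frac{\beta_S\eta_t^2V^2}{2r_t}\\&=f(w_t)-\frac{\eta_t}2\|g\|^2+\frac{\eta_t}2\|b_t\|^2+\frac{\beta_S\eta_t^2V^2}{2r_t}.\end{aligned}$$
Take expectations, sum over $t$, and divide by $\Gamma/2$. The claim follows because now $\sum_t\eta_t^2/r_t=2\Gamma^2/R$. □

## C Label calibration and end-to-end certification

### C.1 Proof of Theorem 5.3

Call a pair of laws *$u$-GDP* if testing between them, in either order, is at least as hard at every significance level as testing $\mathcal N(0,1)$ against $\mathcal N(u,1)$. We use three published facts.

1. A pair with likelihood ratio in $[e^{-s},e^s]$ is $\sqrt{\pi/2}\,s$-GDP (Liu et al., 2022, Thm. 5.1).
2. The $R$-fold product of a $u$-GDP pair is $\sqrt R\,u$-GDP (Dong et al., 2022, Cor. 3.3).
3. A $u$-GDP pair with $u\le\kappa(\varepsilon,\delta)$ is $(\varepsilon,\delta)$-indistinguishable (Dong et al., 2022, Cor. 2.13).

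Fix an $s$-close pair, and regard all $R=\lfloor R^*\rfloor$ labels as drawn in advance. The laws of one label under $p_1$ and $p_0$ have likelihood ratio in $[e^{-s},e^s]$. The two lists are therefore both $(Rs,0)$-indistinguishable and $s\sqrt{\pi R/2}$-GDP. By the definition of $R^*$, one of these properties implies $(\varepsilon,\delta)$-indistinguishability. Post-processing preserves it.

Let $\overline{\mathcal A}$ be the same mechanism with labels drawn from $p_0$. Couple the teachers as in Def. 3.2, and integrate both indistinguishability inequalities over the event that they are $s$-close. The complement contributes at most $\gamma$. □

### C.2 Proof of Corollary 5.4

Thm. 5.3 gives the certificate. If $R^*\ge1$, then $\lfloor R^*\rfloor\ge R^*/2$, and (3) follows from Thm. 5.1. If $R^*<1$, the right side of (3) is $VG$, which $R=0$ attains.

Now let $\delta>0$. We have $VG=\overline\Delta/(\sqrt2\tau)$ and $1/\sqrt{R^*}\le\sqrt{\pi/2}\,s/\kappa$. If $s\le1$, then $s/\tau\le1/\tanh(1/2)<2.17$, so
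$$\operatorname{err}\le\frac{\overline\Delta}{\sqrt2}+2\sqrt\pi\,\frac s\tau\,\sigma\le\overline\Delta+8\sigma.$$
If $s>1$, then $\operatorname{err}\le VG\le\overline\Delta/(\sqrt2\tanh(1/2))\le2\overline\Delta$.

Finally, the squared error of CKDU equals $\|w(p_1)-w(p_0)\|^2+d_S\sigma^2$. □

## D Proof of the minimax upper bound

### D.1 Reduction to low dimension

**Lemma D.1.** *If $0<\delta<1$, then $\kappa(\varepsilon,\delta)\ge\min\{1,(\varepsilon+\delta)/(6\sqrt\ell)\}$.*

*Proof.* Let $\xi\sim\mathcal N(0,1)$. The left side of (2), evaluated at $u$, equals
$$\delta_u(\varepsilon)=\mathbb E\big(1-e^{\varepsilon-u^2/2-u\xi}\big)_+.$$
It increases in $u$ and decreases in $\varepsilon$.

If $\varepsilon\le\delta$, take $u=2\delta$. Then $\delta_u(\varepsilon)\le2\Phi(u/2)-1\le u/\sqrt{2\pi}\le\delta$.

If $\varepsilon>\delta$, take $u=\min\{1,\varepsilon/\sqrt{8\ell}\}$. Then $u^2\le u\le\varepsilon$, and
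$$\delta_u(\varepsilon)\le\mathbb E(u\xi-\varepsilon/2)_+\le ue^{-\varepsilon^2/(8u^2)}\le\varepsilon e^{-\ell}\le\delta.$$
In both cases $\kappa\ge u$, which gives the claim. □

For $\delta>0$, the lemma yields
$$\frac1{\sqrt{R^*}}\le\sqrt{\frac\pi2}\,s\Big(1+\frac{6\sqrt\ell}{\varepsilon+\delta}\Big).$$
Since $\tau\le s$, inequality (3) proves Thm. 5.5(a) whenever $\ell\le2d_\star$. This covers $d_\star=\ell$, and it also covers $\varepsilon\le\delta$.

We may thus assume $\varepsilon>\delta$, so that $\varepsilon+\delta\le2\varepsilon$. If $d_\star=1+\varepsilon/s$, then $1/\sqrt{R^*}\le\sqrt{s/\varepsilon}\le s\sqrt{d_\star}/\varepsilon$, and (3) again suffices. It remains to treat $d_\star=d_S$.

### D.2 Localization

Write $d=d_S$. We construct a release whose laws under $s$-close teachers are $(\varepsilon,0)$-indistinguishable, and whose error is $O(VG\min\{1,s+s\sqrt d/\varepsilon\})$. The last paragraph of App. C.1 then gives the certificate.

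Put $C_0=10^5$ and $\rho_j=2^jC_0VGs(1+\sqrt d/\varepsilon)$. If $\rho_0\ge VG$, release the output of Algorithm 1 with $R=0$. Otherwise, let $j_*$ be the least index with $\rho_{j_*}\ge VG$, and let $u_{j_*}$ be that same output. For $j=j_*,\dots,0$, perform the following stage.

1. Run Algorithm 1 independently $17(j+1)$ times, each with budget $R_j=\lceil8(48VG/\rho_j)^2\rceil$.
2. For each output, find the smallest closed ball centered there that contains more than half of the outputs. Select an output whose ball has the least radius.
3. Project it onto the ball $B(u_j,\rho_j)$. Round it to the nearest point of a $(\rho_j/4)$-net of that ball. The net lies in the ball, depends only on $u_j$ and $\rho_j$, and has at most $9^d$ points.
4. With probability $8^{-j-1}$, replace the result by a uniform point of the net. Call the outcome $u_{j-1}$.

Release $u_{-1}$.

**Accuracy.** Suppose that $\|u_j-w_r^*\|\le\rho_j$. This holds for $j=j_*$ by Thm. 5.1. The same theorem bounds the error of each run by $\rho_j/48+\rho_j/48=\rho_j/24$. Each output is therefore within $\rho_j/12$ of $w_r^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs are this close, except with probability $e^{-17(j+1)/8}\le8^{-j-1}$.

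In that event, the selected ball has radius at most $\rho_j/6$ and contains one of these close outputs. Its center is thus within $\rho_j/4$ of $w_r^*$. Projection does not increase this distance, and rounding adds at most $\rho_j/4$. Hence $\|u_{j-1}-w_r^*\|\le\rho_j/2$, except with probability $2\cdot8^{-j-1}$.

If the first failure occurs at stage $j$, the final distance is at most $\rho_j+\sum_{i=0}^j\rho_i\le3\rho_j$. Consequently,
$$\operatorname{err}^2\le\frac{\rho_0^2}4+\sum_{j\ge0}9\cdot4^j\rho_0^2\cdot2\cdot8^{-j-1}\le5\rho_0^2.$$

**Indistinguishability.** Fix $u_j$. Since $\rho_j\le2VG$, we have $R_j\le9(48VG/\rho_j)^2$. By App. C.1, the labels of stage $j$ have GDP parameter at most
$$s\sqrt{\tfrac\pi2\,17(j+1)R_j}\le\frac{750\sqrt{j+1}\,2^{-j}}{C_0(1+\sqrt d/\varepsilon)}\le\min\Big\{1,\ \frac{\varepsilon_j}{6\sqrt{5d(j+1)}}\Big\},$$
where $\varepsilon_j=\varepsilon(j+1)2^{-j}/8$. Set $\delta_j=\varepsilon_j8^{-j-1}9^{-d}$, so that $\log(e+\varepsilon_j/\delta_j)\le5d(j+1)$. By Lemma D.1, the two laws of the rounded point are $(\varepsilon_j,\delta_j)$-indistinguishable. This is trivially true if $\delta_j\ge1$.

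After step 4, every net point has probability at least $8^{-j-1}9^{-d}=\delta_j/\varepsilon_j$ under both teachers. Its two probabilities $Q,Q'$ therefore satisfy
$$Q\le e^{\varepsilon_j}Q'+\delta_j\le(e^{\varepsilon_j}+\varepsilon_j)Q'\le e^{2\varepsilon_j}Q',$$
and symmetrically. Multiplying these conditional likelihood ratios proves the claim, because $\sum_{j\ge0}2\varepsilon_j=\varepsilon$. This completes the proof of Thm. 5.5(a). □

## E Proofs of the lower bounds

In this section, $\gtrsim$ hides positive universal constants.

### E.1 The hard instances

Fix an integer $1\le d\le\min\{d_S,N\}$, and name the classes $0,+,-$. The retained set consists of $N$ distinct inputs with label $0$. Form $d$ disjoint groups of $\lfloor N/d\rfloor$ of them, and put $\nu=\lfloor N/d\rfloor/N\in[1/(2d),1/d]$. The forget set consists of $m$ further inputs with label $+$.

Let $\varsigma(u)=1/(1+e^{-u})$. For $\theta\in\mathbb R^d$ and $h\in\mathbb R$, the teacher $P_{\theta,h}$ predicts
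$$\big(\tfrac12,\ \tfrac12\varsigma(u),\ \tfrac12\varsigma(-u)\big),$$
where $u=\theta_j$ on group $j$, $u=h$ on the forget inputs, and $u=0$ elsewhere. Its log-probabilities are 1-Lipschitz and $1/4$-smooth in $u$.

Put $b=B_J/9$. The student starts at $w_0=0$. Its logits are $(0,bw_j,-bw_j)$ on group $j$ and zero elsewhere, where $w_j$ now denotes the $j$th coordinate. Choose $\Omega$ so that $\mathcal L_{\rm sup}(w)$ equals $-\frac{\beta_S}2\|w\|^2$ in the general case and $\frac\mu2\|w\|^2$ in the strongly convex case. By (1), Assumption 4.2 holds, and up to an additive constant,
$$\mathcal L(w;P_{\theta,h})=\mathcal L_{\rm sup}(w)-\frac{\lambda\nu b}2\sum_{j\le d}\tanh(\theta_j/2)\,w_j.\tag{7}$$
Unrolling gradient descent gives, for $j\le d$,
$$w(P_{\theta,h})_j=W\tanh(\theta_j/2),\qquad W=\frac{\lambda\nu bG}2\ge\frac{\lambda B_JG}{36d}.\tag{8}$$

We use two kinds of teacher procedure. A *frozen* procedure always returns $P_{\theta,h}$. For $v\in\{\pm1\}^d$, a *moving* procedure returns $P_{\theta,h}$ on $\mathcal D_r$ and $P_{\theta+Sv,h+S}$ on $\mathcal D_r\cup\mathcal D_u$. In App. E.2, we take $S=s$ and let it return $P_{\theta,h}$ on all other datasets. Both kinds are then $(s,0)$-stable. We keep expectations over $S$ in the formulas, since $S$ will be random in App. E.3.

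### E.2 Proof of Theorem 5.5(b)

**Step 1: the retrained teacher is unknown.** Use the instance with $d=1$. The teacher $p_1=P_{0,h+S}$ is $s$-close to both $P_{S,h}$ and $P_{-S,h}$. The mechanism has the same output law in the two cases, while the references are $2W\tanh(S/2)$ apart. For one of these pairs,
$$\operatorname{err}\ge W\tanh(S/2)\gtrsim\lambda B_JG\min\{1,s\}.\tag{9}$$

**Step 2: chaining certificates.** Now use the instance with $d=\lfloor d_\star\rfloor\ge d_\star/2$, and put
$$k=\Big\lfloor\frac d{64(\varepsilon+\delta)}\Big\rfloor.$$
If $k=0$, then $\sqrt{d_\star}\le2d\le128(\varepsilon+\delta)$, and (9) proves the theorem. Assume $k\ge1$.

Apply Def. 3.1 to a moving procedure and to a frozen one, each with the forget sets $\mathcal D_u$ and $\emptyset$. Suppressing $\mathcal D_r$, we obtain four $(\varepsilon,\delta)$ comparisons:
$$\mathcal U(\mathcal D_u,P_{\theta+Sv,h+S})\approx\overline{\mathcal A}_{\rm moving}(P_{\theta,h})\approx\mathcal U(\emptyset,P_{\theta,h})\approx\overline{\mathcal A}_{\rm frozen}(P_{\theta,h})\approx\mathcal U(\mathcal D_u,P_{\theta,h}).$$

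Let $E_v$ be the set of $w$ such that $v_jw_j\le0$ for fewer than $d/4$ indices $j\le d$. Put $Q_v(P)=\mathbb P(\mathcal U(\mathcal D_u,P)\in E_v)$. The comparisons give
$$\mathbb E\,Q_v(P_{\theta+Sv,h+S})\le e^{4\varepsilon}\big(Q_v(P_{\theta,h})+4\delta\big).$$
Iterate this $k$ times, starting from $P_{0,h_0}$ for a fixed $h_0$. With $\Lambda$ the sum of the $k$ shifts, which here equals $ks$, we get
$$\mathbb E\,Q_v(P_{\Lambda v,h_0+\Lambda})\le e^{d/16}\big(Q_v(P_{0,h_0})+4k\delta\big).\tag{10}$$

**Step 3: averaging over directions.** Since $d\le\ell$, we have $\delta/(\varepsilon+\delta)\le e^{1-d}$. Using $xe^{1-x}\le1$,
$$4k\delta\,e^{d/16}\le\frac d{16}e^{1-15d/16}\le\frac1{15}.$$

For fixed $w$ and uniform $v$, the number of indices with $v_jw_j\le0$ stochastically dominates a Binomial$(d,1/2)$ variable. Thus
$$\mathbb P_v(w\in E_v)\le\min\{1/2,e^{-d/8}\}\le2^{-1/2}e^{-d/16}.$$
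The teacher $P_{0,h_0}$ does not depend on $v$. The average of (10) over $v$ is therefore at most $2^{-1/2}+1/15<0.78$. Hence some $v$ satisfies
$$\mathbb E\big[1-Q_v(P_{\Lambda v,h_0+\Lambda})\big]\ge0.22.\tag{11}$$

Consider the frozen pair $p_1=p_0=P_{\Lambda v,h_0+\Lambda}$. By (8), every output outside $E_v$ is at distance at least $\frac12\sqrt d\,W\tanh(\Lambda/2)$ from the reference. Since $k\ge d/(128(\varepsilon+\delta))$, we obtain
$$\operatorname{err}\gtrsim\frac{\lambda B_JG}{\sqrt d}\min\{1,ks\}\gtrsim\lambda B_JG\min\Big\{\frac1{\sqrt{d_\star}},\ \frac{s\sqrt{d_\star}}{\varepsilon+\delta}\Big\}.\tag{12}$$

If $\varepsilon\le s$, then $d_\star\le2$. If $\varepsilon>s$, then $d_\star\le2\varepsilon/s$, so $s\sqrt{d_\star}/(\varepsilon+\delta)\le2/\sqrt{d_\star}$. In both cases, the last minimum in (12) is at least $\frac12\min\{1,s\sqrt{d_\star}/(\varepsilon+\delta)\}$. Choosing the instance that gives the larger of (9) and (12) proves the theorem. □

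### E.3 Proof of Theorem 5.6(i)

Since $\beta A\le1$, we have $a_t\le2eL^2\alpha_t$. In the definition of $\varepsilon_{\rm stab}$, take $t_0=0$ and $\vartheta=1/(2eL^2\alpha_1)$. Using $e^x-1\le2x$ on $[0,1]$, we find
$$s=\varepsilon_{\rm stab}\le2eL^2\big(\alpha_1\log(1/\gamma)+2qA\big)\le17L^2qA.$$

A frozen procedure is SGD on a model that ignores its parameter. To obtain a moving procedure, run SGD from $\phi=0$ on the one-parameter model
$$f_\phi=P_{\theta+L\phi v,\ h+L\phi},\qquad h\le-L^2A.$$
All its losses are $L$-Lipschitz and $L^2/4$-smooth, so Assumption 4.1 holds.

Retained samples have constant loss $\log2$ and leave $\phi$ unchanged. A forget sample drawn at step $t$ increases $L\phi$ by $\alpha_tL^2\varsigma(-h-L\phi)$. Since $L\phi\le L^2A$ throughout, the sigmoid factor lies in $[1/2,1]$. The final shift $S=L\phi$ therefore satisfies
$$\tfrac12L^2X\le S\le L^2X,\qquad X=\sum_t\alpha_tX_t,$$
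where $X_t$ indicates a forget sample at step $t$. The law of $S$ has finite support and does not depend on $(\theta,v)$. Moreover, $\mathbb EX=qA$ and $\operatorname{Var}X\le q\alpha_1A\le(qA)^2/100$.

For Step 1, Chebyshev's inequality gives $S\ge L^2qA/4$ with probability at least $0.96$. By (4), $S\le s$ with probability at least $1/2$. Some value $S_0\in[L^2qA/4,\ s]$ thus has positive probability. This proves $s\ge L^2qA/4$ and $S_0\ge s/68$. The procedures with $(\theta,v)=(\mp S_0,\pm1)$ produce the two pairs of Step 1 with $S=S_0$, so (9) holds.

For Steps 2 and 3, take $h_0=-kL^2A$. Each of the $k$ links then starts with $h\le-L^2A$, so (10) and (11) hold. Apply Chebyshev's inequality to the sum of $k$ independent copies of $X$. With probability at least $0.96$,
$$\frac{ks}{68}\le\frac{kL^2qA}4\le\Lambda\le\frac{3kL^2qA}2\le6ks.$$
By (11), some value of $\Lambda$ in this range has $1-Q_v(P_{\Lambda v,h_0+\Lambda})\ge0.18$. The corresponding frozen pair satisfies (12). □

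### E.4 Proof of Theorem 5.6(ii)

We reproduce the objective (7) on a ball that contains the relevant reference trajectories. Choose a function $\psi:\mathbb R\to\mathbb R$ and a radial function $H$ on $\mathbb R^{d_S}$, with $H(0)=0$, as follows. Here $H'$ is the derivative with respect to $\rho=\|w\|$.

- **General case.** Put $\rho_\circ=b/\beta_S$, $\Omega=0$, and $H'(\rho)=-\beta_S\min\{\rho,(2\rho_\circ-\rho)_+\}$. Let $\psi$ be smooth and bounded, with $\psi(u)=bu$ for $|u|\le2\rho_\circ$, and with $|\psi'|\le b$ and $|\psi''|\le\beta_S$ everywhere.
- **Strongly convex case.** Put $\rho_\circ=b/\mu$, $\Omega=\frac\mu2\|w\|^2$, $H'(\rho)=\min\{b,(\beta_S-\mu)(\rho-\rho_\circ)_+\}$, and $\psi(u)=bu$.

Give each retained input the logits $(z,\psi,-\psi)$, where $\psi=\psi(w_j)$ on group $j$ and $\psi=0$ on ungrouped inputs. Define $z=z(w)$ by
$$\log(e^z+2\cosh\psi)-(1-\lambda/2)z=C_1+H(w),\qquad z<\log\big(\tfrac23\cosh\psi\big).\tag{13}$$

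On this half-line, the left side has $z$-derivative at most $-1/4$. It tends to infinity as $z\to-\infty$, and is at most $\log4+|\psi|/2$ at the endpoint. In both cases, $|\psi|/2-H$ is bounded above. For a sufficiently large constant $C_1$, equation (13) therefore has a unique solution for every $w$.

The $\psi$-derivative of the left side has absolute value at most 1, and $\|\nabla H\|\le b$. Implicit differentiation gives $\|\nabla z\|\le8b$. Hence $\|J_w(x)\|\le\sqrt{66}\,b\le B_J$.

Under $P_{\theta,h}$, the true label and the teacher together put weight $1-\lambda/2$ on class $0$. By (13), up to an additive constant,
$$\mathcal L(w;P_{\theta,h})=H(w)+\Omega(w)-\frac{\lambda\nu}2\sum_{j\le d}\tanh(\theta_j/2)\,\psi(w_j).$$
In the general case, $H$ has curvature only where $\|w\|\le2\rho_\circ$, and the sum has curvature only where $\|w\|\ge2\rho_\circ$. Each is $\beta_S$-smooth, so the objective is too. In the strongly convex case, $H$ is convex and $(\beta_S-\mu)$-smooth, and the sum is linear. Assumption 4.2 thus holds in both cases. On $\|w\|\le\rho_\circ$, the gradient agrees with that of (7).

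It remains to check that the trajectories of (7) stay in this ball. For $\theta=uv$ with $u\ge0$, the $t$th iterate has norm
$$\tfrac12\lambda\nu b\sqrt d\,G_t\tanh(u/2),\qquad G_0=0,\quad G_{t+1}=\chi_tG_t+\eta_t.$$
In the strongly convex case, $G_t\le1/\mu$, so this norm is at most $\rho_\circ$.

In the general case, $G_t\le G$. The references used in App. E.2 and E.3 have either $d=1$ and $u\le s$, or $u\le6ks\le sd/(\varepsilon+\delta)$. The norm is therefore at most $\lambda bG\Psi\le b/\beta_S=\rho_\circ$.

Thus (8) holds for every reference at which the error is evaluated, and both lower-bound arguments apply unchanged. □
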